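# Pessimism from a Few Reward Models: Minimax Rates for Ensemble-Based RLHF under KL-constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for offline KL-regularized RLHF usually assume an exact uncertainty bonus. In practice the bonus is replaced by the disagreement among a handful of reward models. This paper determines the cost of that replacement, up to absolute constants, for every ensemble size $K\ge2$.

Suppose that the exact bonus gives the rate $1/n$, where the sample size $n$ is at most exponential in the inverse KL coefficient. Then the best rate obtainable from $K$ reward models is $n^{-(K-1)/(K+1)}$, times a logarithmic factor that we also determine. The familiar mean-minus-variance reward attains this rate if the density ratio to the initial policy is capped, and it can fail completely without the cap. The full fast rate returns at a sharp threshold of about $2\log n/\log\log n$ models. These ensemble sizes have no explicit dependence on the feature dimension or on the number of responses. In contrast, the guarantee of policy-level pessimism, which takes the expectation inside the norm, requires about as many reward models as there are dimensions.

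## 1 Introduction

Offline *Reinforcement Learning from Human Feedback* (RLHF) fits a reward model to a fixed set of comparisons and optimizes a policy against it under a KL penalty. The optimizer tends to find responses that the model overrates, and the standard remedy is pessimism.

Xiong et al. (2024) give two provably efficient forms of pessimism in their Offline GSHF algorithm. Option I penalizes the uncertainty of a policy's expected feature. Option II penalizes the uncertainty of each response. By Jensen's inequality, the uncertainty term of Option I is the smaller one.

Neither penalty can be computed for a neural reward model. For implementation, Xiong et al. (2024, Section 5.1) point to the heuristic of Coste et al. (2024): train five reward models and subtract a multiple of their variance from their mean. But five models can agree by accident, and an optimizer will look for the responses on which they do. This leads to our question:

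> *What remains of the guarantees of Option I and Option II when uncertainty is visible only through $K$ reward models?*

We answer it for ensembles whose members are independent given the data. Let $\eta$ be the KL coefficient and let $C$ bound the density ratio of the optimal policy to the initial policy. Let $\varepsilon$ bound the exact bonus, on average under the optimal policy. Our contributions are as follows.

- **Option II survives, at a price that we determine (Section 3).** We prove upper and lower bounds that match in $K$, $C$, $\varepsilon$ and $\eta$ simultaneously.
  - The bound $O(\varepsilon)$ of Xiong et al. (2024) becomes $\Theta(\varepsilon\,(C/\varepsilon)^{1/K})$.
  - In the fast rate $O(\varepsilon^2/\eta)$ of Zhao et al. (2025), the exponent of $\varepsilon$ falls from $2$ to $2(K-1)/(K+1)$. Two models give $n^{-1/3}$, three give $n^{-1/2}$, and five give $n^{-2/3}$ up to a logarithm.
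- **The practical heuristic is minimax optimal once the density ratio is capped (Sections 2.2 and 3).** Without the cap, the mean, the minimum and mean-minus-variance can all lose a constant, even when $C=2$.
- **Option I does not survive (Section 4).** In dimension $d\ge K+2$, no algorithm has a gap that vanishes with the bound of Option I, even with two responses per prompt.

### 1.1 Related Work

**KL-regularized RLHF.** Pessimism for offline learning was analyzed by Jin et al. (2021), carried to preference data by Zhu et al. (2023), and extended to the KL-regularized objective by Xiong et al. (2024). Zhao et al. (2024) obtained the rate $1/n$ under all-policy coverage. Zhao et al. (2025) obtained it for point-wise pessimism under single-policy coverage, and Ji et al. (2026) study the optimal tabular rates. The pessimistic algorithms in these works evaluate a confidence width exactly.

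**Reward model ensembles.** Coste et al. (2024) proposed the worst-case and variance-penalized rules. Eisenstein et al. (2023) found that ensembles reduce reward hacking without removing it. Hahami et al. (2026) derive the variance penalty with coefficient $1/(2\eta)$ from a Gaussian reward posterior. Monteiro Paes et al. (2026) prove convergence for the ensemble mean as the ensemble grows, and Afrin and Shihab (2026) give finite-search guarantees for evaluator ensembles. We ask instead for the best possible rule at a fixed ensemble size.

**Theoretical study of ensemble size.** The closest guarantee is that of Nguyen-Tang and Arora (2023), who take the minimum of randomly perturbed models in unregularized offline RL. They obtain the rate $n^{-1/2}$ with a number of models of order $\log(|\mathcal X||\mathcal A|/\delta)$, which for a language model grows linearly with the text length. Barla et al. (2026) analyze a worst-case ensemble for direct preference optimization. Janz et al. (2024) use order $d\log T$ models for online exploration. Our upper bound holds from $K=2$ on, does not involve $|\mathcal X|$ or $|\mathcal A|$, reaches the fast rate, and has a matching lower bound.

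**Borrowed ideas.** Capping the density ratio is the idea behind quantilizers (Taylor, 2016), and it is related to $\chi^2$-regularization (Huang et al., 2024). The exponent $K-1$ is the tail exponent of the $t$-statistic (Student, 1908). Lemma 1 uses the offset device from the theory of fast rates (e.g., Liang et al., 2015).

## 2 Formulation and Existing Approaches

### 2.1 Formulation of Ensemble-Based RLHF

Prompts $x\in\mathcal X$ are drawn from $d_0$, responses lie in a finite set $\mathcal A$, and the initial policy $\pi_0$ has full support. The true reward $r^*$ takes values in $[-1,1]$, and $\eta\in(0,1]$. We write $\mathbb E_\pi$ for the expectation over $x\sim d_0$ and $a\sim\pi(\cdot|x)$. The objective is
$$J(\pi)=\mathbb E_\pi[r^*]-\eta\,\mathbb E_{x\sim d_0}D_{\rm KL}\big(\pi(\cdot|x)\,\|\,\pi_0(\cdot|x)\big).$$
The *Gibbs oracle* maps a reward $r$ to the policy proportional to $\pi_0e^{r/\eta}$. The optimal policy $\pi^*$ is the Gibbs policy of $r^*$, and
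$$\mathrm{Gap}(\pi):=J(\pi^*)-J(\pi)=\eta\,\mathbb E_{x\sim d_0}D_{\rm KL}\big(\pi(\cdot|x)\,\|\,\pi^*(\cdot|x)\big).\tag{1}$$

We condition on the preference data throughout, so that only the ensemble is random.

**Assumption 1 (Ensemble).** There is a deterministic function $\Gamma\ge0$ such that, for each $(x,a)$,
$$r_k(x,a)=r^*(x,a)+\Gamma(x,a)Z_k(x,a),\qquad k=1,\dots,K.$$
Here $Z_1(x,a),\dots,Z_K(x,a)$ are independent, and each has a density bounded by $2e^{-|z|}$.

The errors may be biased, and their dependence across different pairs $(x,a)$ is arbitrary. An *ensemble algorithm* is a possibly randomized map from $(d_0,\pi_0,\eta,r_1,\dots,r_K)$ to a policy. It does not see $\Gamma$.

**Definition 1 (Gaussian linear instance).** Let $r^*=\langle\theta^*,\phi\rangle$, with $\phi(x,a)\in\mathbb R^d$ and $\|\phi\|\le1$. Let $r_k=\langle\theta_k,\phi\rangle$, where the $\theta_k$ are i.i.d. $N(\theta_c,V)$ and $\|\theta_c-\theta^*\|_{V^{-1}}\le1$.

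Such an instance satisfies Assumption 1 with $\Gamma=\|\phi\|_V$. Indeed, $Z_k\sim N(\mu,1)$ with $|\mu|\le1$, and this density is at most $(2\pi)^{-1/2}e^{3/2-|z|}\le2e^{-|z|}$.

To recover the setting of Xiong et al. (2024), absorb their reference vector into $\phi$ and take $\theta_c=\theta_{\rm MLE}$ and $V=\beta^2\Sigma_{\rm off}^{-1}$. Here $\Sigma_{\rm off}$ is the regularized covariance of the compared feature differences, and $\beta$ is the confidence radius. The condition on $\theta_c$ is then their high-probability event, and $\Gamma$ is the bonus subtracted by Option II. When $V$ is known, their Theorem 1 gives
$$\text{Option I: }\ \mathrm{Gap}\le2\|\mathbb E_{\pi^*}\phi\|_V,\qquad\qquad\text{Option II: }\ \mathrm{Gap}\le2\,\mathbb E_{\pi^*}\Gamma.\tag{2}$$
The analysis of Zhao et al. (2025, Section 2.4) also gives $\mathrm{Gap}\le4\,\mathbb E_{\pi^*}\Gamma^2/\eta$ for Option II.

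**Notation.** We write $\|z\|_V^2=z^\top Vz$, $m=K-1\ge1$ and $\psi(t)=\min\{t,t^2/\eta\}$. The symbols $\lesssim$ and $\asymp$ hide absolute constants only. At each $(x,a)$, let $\bar r$ be the mean of the $K$ scores and let $s^2=\frac1K\sum_k(r_k-\bar r)^2$. Let $\tilde r$ be $\bar r$ clipped to $[-1,1]$, and let $\Delta=\tilde r-r^*$.

### 2.2 The Insufficiency of the Plain Gibbs Oracle

Current practice aggregates the scores by a function $f:\mathbb R^K\to\mathbb R$ and calls the Gibbs oracle. The usual choices are *shift-equivariant*, meaning that $f(y+c\mathbf 1)=f(y)+c$. Examples are the mean, the median, the minimum, and the mean minus any multiple of $s$ or $s^2$.

**Proposition 1.** *Let $f$ be measurable and shift-equivariant. Let $K\ge2$ and $\varepsilon\in(0,1]$ satisfy $K\log(220/\varepsilon)\le1/\eta$. Then there is an instance satisfying Assumption 1, with $\pi^*\le2\pi_0$ and $\mathbb E_{\pi^*}\Gamma^2\le\varepsilon^2$, on which the Gibbs policy of $f(r_1,\dots,r_K)$ has expected gap at least $1/6$.*

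The proof is in Appendix D. The Gibbs oracle can amplify a set of responses by a factor $e^{1/\eta}$, whether or not $\pi^*$ needs that much freedom. It therefore finds the rare responses on which all the models agree and are wrong.

### 2.3 Preliminary

The upper bound rests on two lemmas, both proved in Appendix E.

**Value decomposition.** The first lemma lets us charge an overestimate either to the learned policy or, at an exponential price, to $\pi^*$.

**Lemma 1.** *Let $b(x,a)\ge0$. Let $\hat\pi$ maximize the KL-regularized value of the reward $\tilde r-b$ over a set of policies that contains $\pi^*$. Write $p=\pi^*(a|x)$ and $\hat p=\hat\pi(a|x)$. Then $\mathrm{Gap}(\hat\pi)\le\mathbb E_{x\sim d_0}\sum_aW(x,a)$ for a function $W$ such that*

1. *$W\le p\,(5\psi(|\Delta|)+4b)$ if $\Delta\le\max\{b,\eta\}$;*
2. *$W\le\min\{2\hat p\Delta,\ \eta p\,e^{2\Delta/\eta}\}$ otherwise.*

**False agreement.** The second lemma controls the event that the models overestimate the reward while agreeing with each other.

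**Lemma 2.** *Fix $(x,a)$. Under Assumption 1, $\mathbb E\Delta^2\le8\Gamma^2$ and $\mathbb Es^2\le8\Gamma^2$. Moreover, for measurable $f,g:(0,2]\to[0,\infty)$ and $j\in\{0,2\}$,*
$$\mathbb E\big[f(\Delta)\,\mathbf 1\{\Delta>0,\ s\le g(\Delta)\}\big]\le24^m\,\Gamma^j\sup_{0<t\le2}\frac{f(t)\,g(t)^m}{t^{m+j}}.$$

## 3 Point-wise Pessimism with $K$ Reward Models

### 3.1 Setup

Fix $q\in\{1,2\}$, $C\ge2$ and $\varepsilon\in(0,1]$. Let $\mathcal P_q$ be the class of instances that satisfy Assumption 1 and
$$\pi^*\le C\pi_0,\qquad\mathbb E_{\pi^*}\Gamma^q\le\varepsilon^q.$$
The case $q=1$ corresponds to the bound (2), and $q=2$ to the fast rate. With $n$ comparisons and single-policy coverage, $\varepsilon^2$ is of order $1/n$. The rates available with the exact bonus are
$$R_1^\infty=\varepsilon,\qquad R_2^\infty=\psi(\varepsilon).$$

To state the rate with $K$ models, define
$$u=\varepsilon\,C^{1/m},\qquad\alpha=\frac{qm}{q+m},\qquad Q=\frac{C\eta^2}{\varepsilon^2},\qquad\omega=\eta\max\{1,\tfrac12\log Q\}.$$
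We assume $\omega\le1$ and set
$$H(t)=t\min\{1,(u/t)^\alpha\},\qquad R_q=R_q^\infty+\max_{\omega\le t\le2}H(t).\tag{3}$$

The quantity $H(t)$ is the loss caused by responses that are worse by $t$ and have uncertainty of order $t$. The scale $\omega$ is roughly the smallest reward deficit at which $\pi^*$ ignores such responses. For $u\le1$, formula (3) evaluates as follows.

| Case | Order of $R_q$ | Dependence on $n$ when $\varepsilon^2\propto1/n$ |
|---|---|---|
| $q=1$, $K\ge2$ | $\varepsilon\,(C/\varepsilon)^{1/K}$ | $n^{-(K-1)/(2K)}$ |
| $q=2$, $K=2$ | $(C\varepsilon)^{2/3}$ | $n^{-1/3}$ |
| $q=2$, $K=3$ | $\sqrt C\,\varepsilon$ | $n^{-1/2}$ |
| $q=2$, $K\ge4$ | $\psi(\varepsilon)+\min\{u,\ \omega(u/\omega)^{2(K-1)/(K+1)}\}$ | $n^{-(K-1)/(K+1)}$ up to a logarithm, once $u\le\omega$ |

### 3.2 Algorithm

> **Algorithm 1: Capped Ensemble GSHF**
>
> **Input:** reward models $r_1,\dots,r_K$, exponent $q$, cap $C$, coefficient $\lambda$.
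>
> 1. Set $\hat r=\tilde r-\lambda s^q$.
> 2. Output $\hat\pi(a|x)=\pi_0(a|x)\min\{C,\ e^{(\hat r(x,a)-\kappa(x))/\eta}\}$, where $\kappa(x)$ makes the probabilities sum to one.

By the KKT conditions, $\hat\pi$ maximizes the KL-regularized value of $\hat r$ over $\{\pi:\pi\le C\pi_0\}$. It is also the Gibbs policy of $\min\{\hat r,\ \kappa(x)+\eta\log C\}$. The cap thus amounts to truncating the reward at a prompt-dependent level. For $q=2$, Step 1 is the rule of Coste et al. (2024) with the mean clipped to the reward range.

### 3.3 Main Results: Capped Mean-Minus-Variance Is Minimax Optimal

**Theorem 1 (Upper bound).** *Let $K\ge2$ and $c_1=4\cdot10^4$. If $\lambda\ge c_1R_q/\varepsilon^q$, then on every instance in $\mathcal P_q$, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{Gap}(\hat\pi)\le33\,\lambda\varepsilon^q.$$
*In particular, the smallest such $\lambda$ gives $\mathbb E\,\mathrm{Gap}(\hat\pi)\lesssim R_q$.*

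**Theorem 2 (Lower bound).** *Let $K\ge2$ and $\omega\le1/1280$. For every ensemble algorithm there is a Gaussian linear instance in $\mathcal P_q$, with $d\le2K+2$, $\|\theta^*\|=1$ and $|\mathcal A|\le C$, on which*
$$\mathbb E\,\mathrm{Gap}(\hat\pi)\gtrsim R_q.$$
*This remains true if the algorithm is also given $C$, $\varepsilon$, $\theta_c$, $V$ and $\theta_1,\dots,\theta_K$.*

The proofs are in Appendices A and B, and we have not optimized the constants. Theorem 2 withholds the features, as it must: with the features and $V$, one could compute $\Gamma$ directly.

The condition on $\omega$ says that $\eta$ is small and $Q$ is at most exponential in $1/\eta$. Some such restriction is needed. Since $\pi^*\ge e^{-2/\eta}\pi_0$, an exponentially small $\varepsilon$ implies that the Gibbs policy of every bounded reward is covered.

The two theorems determine when an ensemble is as good as the exact bonus.

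**Corollary 1.** *Let $\omega\le1/1280$, and let $M_q$ be the minimax expected gap of ensemble algorithms over $\mathcal P_q$.*

*(a) We have $M_1\asymp\min\{1,\ \varepsilon(C/\varepsilon)^{1/K}\}$. Hence, as $\varepsilon\to0$, the rate $O(\varepsilon)$ is attainable if and only if $K=\Omega(\log(C/\varepsilon))$.*

*(b) Let $\varepsilon\le\eta$ and $\ell=\frac12\log Q\ge2$. If $K\ge3+2\log Q/\log\ell$, then Algorithm 1 with $q=2$ and $\lambda=2c_1/\eta$ has expected gap $O(\varepsilon^2/\eta)$. If instead $K+1\le(2-\delta)\log Q/\log\ell$ for some $\delta\in(0,1)$, then $M_2\gtrsim\ell^{\delta/2}\varepsilon^2/\eta$.*

**The benefit of regularization starts at four models.** For $K\le3$, the rates in the table do not involve $\eta$. The curvature of the KL term improves the minimax rate only when $K\ge4$.

**Small ensembles use a larger coefficient.** Above the threshold in Corollary 1(b), $\lambda\asymp1/\eta$ suffices. This agrees in order with the coefficient derived by Hahami et al. (2026). For fixed $K$, the coefficient in Theorem 1 instead grows like $n^{2/(K+1)}$, up to a logarithm. As the data accumulate, the models agree more closely on the good responses, so the learner can afford to demand closer agreement.

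## 4 Policy-Level Pessimism with $K$ Reward Models

### 4.1 Setup

Option I only needs $\|\mathbb E_{\pi^*}\phi\|_V$ to be small, which allows the errors on different prompts to cancel. Its natural ensemble version penalizes the spread of the $K$ numbers $\mathbb E_\pi[r_k]$. We ask whether this, or any other use of the ensemble, retains the guarantee in (2).

In this section the algorithm may see $\phi$, $\theta_c$ and $\theta_1,\dots,\theta_K$, but not $V$. We allow $\|\theta^*\|=B$ for any $B>0$, so rewards lie in $[-B,B]$.

### 4.2 Main Result: Option I Needs as Many Models as Dimensions

**Theorem 3.** *Let $K\ge1$, $d\ge K+2$ and $B,\varepsilon>0$. For every algorithm there is a Gaussian linear instance in dimension $d$, with two responses per prompt, $\pi^*\le2\pi_0$ and $\|\theta^*\|=B$, such that*
$$\|\mathbb E_{\pi^*}\phi\|_V\le\varepsilon\qquad\text{and}\qquad\mathbb E\,\mathrm{Gap}(\hat\pi)\ge\frac1{60}\,\psi\Big(\frac{B}{\sqrt{K+2}}\Big).$$

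The proof is in Appendix C. The lower bound does not depend on $\varepsilon$. For $B=\sqrt{K+2}$, the rewards in the construction have unit mean square and the lower bound is $1/60$.

The order $d$ is correct. When $K$ is a large multiple of $d$, the empirical covariance of the $\theta_k$ is within constant factors of $V$ with high probability (Vershynin, 2018, Theorem 4.6.1). Option I can then be run with this estimate.

**Comparison of the two options.** With a known covariance, Option I needs the weaker coverage condition. With an ensemble much smaller than the dimension, that condition no longer gives any vanishing rate, whereas the condition of Option II gives one from two models. The reason is that a policy can make $K$ models agree about its *average* reward by meeting $K-1$ linear constraints. To make them agree falsely on *each* response, it must concentrate on rare responses, and the cap limits this.

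## 5 Conclusion

We determined the minimax gap of offline KL-regularized RLHF when uncertainty is visible only through $K$ reward models. Point-wise pessimism loses an explicit factor that decreases with $K$, and the capped variance penalty is optimal under second-moment coverage. Policy-level pessimism requires an ensemble comparable in size to the dimension.

The results have two main limitations. Assumption 1 allows a shared bias only of the order of the models' spread, so it excludes ensembles that share a much larger error. Algorithm 1 also needs a bound on $C$ and, for small $K$, a bound on $\varepsilon$. We have not addressed adaptation to these quantities.

## A Proof of the Upper Bound

### A.1 Proof of Theorem 1

Write $R=R_q$, $\Lambda=\lambda\varepsilon^q\ge c_1R$ and $g(t)=(t/\lambda)^{1/q}$. Since $\pi^*\le C\pi_0$, Lemma 1 applies with $b=\lambda s^q$.

By the moment bounds in Lemma 2 and Jensen's inequality, the pairs $(x,a)$ in the first case of Lemma 1 contribute at most
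$$\mathbb E\,\mathbb E_{\pi^*}\big[5\psi(|\Delta|)+4\lambda s^q\big]\le40R_q^\infty+32\Lambda\tag{4}$$
to the expected gap.

In the second case we have $\eta<\Delta\le2$ and $s\le g(\Delta)$. We split the interval $(\eta,2]$ into three parts:
$$I_1=\{t\le R\},\qquad I_2=\{t>R,\ H(t)\le R\},\qquad I_3=\{t>R,\ H(t)>R\}.$$

**Errors in $I_1$.** Here $W\le2\hat pR$, so the total contribution is at most $2R$.

**Errors in $I_2$.** For $t\in I_2$ we have $H(t)<t$, so $H(t)=t(u/t)^\alpha$. Since $\alpha(1+m/q)=m$ and $u^m=C\varepsilon^m$,
$$C\,t\,\frac{g(t)^m}{t^m}=\frac{H(t)^{1+m/q}}{\Lambda^{m/q}}\le R\Big(\frac R\Lambda\Big)^{m/q}.\tag{5}$$
The cap gives $W\le2C\pi_0(a|x)\Delta$. Apply Lemma 2 with $j=0$ and $f(t)=2Ct\,\mathbf 1\{t\in I_2\}$, and average over $\pi_0$. The contribution is at most $2\cdot24^mR(R/\Lambda)^{m/q}\le2R$.

**Errors in $I_3$.** If $q=1$, then $\alpha<1$ and $H$ is nondecreasing. Hence $H(t)\le H(2)\le R$, and $I_3$ is empty.

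So suppose that $q=2$ and that $I_3$ is nonempty. By (3), $I_3\subset(\max\{R,\eta\},\omega)$. In particular $\omega>\max\{R,\eta\}$, which implies
$$e^{2\omega/\eta}=Q,\qquad\omega\in I_2,\qquad u<\omega.$$
Let $t_1=\max\{\eta,\varepsilon\}$, so that $R_2^\infty=\varepsilon^2/t_1$. If $\varepsilon>\eta$, then $\varepsilon=R_2^\infty\le R$. In either case, therefore, $I_3\subset[t_1,\omega]$.

Use $W\le\eta pe^{2\Delta/\eta}$, Lemma 2 with $j=2$, and $\mathbb E_{\pi^*}\Gamma^2\le\varepsilon^2$. The contribution is at most $24^m\max_{[t_1,\omega]}F$, where
$$F(t)=\varepsilon^2\eta\,e^{2t/\eta}(\lambda t)^{-m/2}t^{-2}.$$
Since $\log F$ is convex, it suffices to bound $F$ at the two endpoints.

At $\omega$, inequality (5) gives
$$F(\omega)=C\eta^3\omega^{-2}(\lambda\omega)^{-m/2}\le C\omega(\lambda\omega)^{-m/2}\le R(R/\Lambda)^{m/2}.$$

At $t_1$, we have $\lambda t_1=\Lambda/R_2^\infty\ge\Lambda/R$ and $\varepsilon^2\eta/t_1^2\le R_2^\infty\le R$. We also claim that $t_1/\eta\le m$. This is clear if $t_1=\eta$. If $t_1=\varepsilon>\eta$, then $Q\le C<(\omega/\varepsilon)^m$, so
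$$2\omega/\eta=\log Q\le m\log(\omega/\varepsilon)\le m\omega/\varepsilon,$$
which gives the claim. Hence $F(t_1)\le e^{2m}R(R/\Lambda)^{m/2}$.

Since $c_1\ge(24e^2)^2$, the contribution of $I_3$ is at most $R$.

Adding the three contributions to (4) yields $\mathbb E\,\mathrm{Gap}(\hat\pi)\le45R+32\Lambda\le33\Lambda$. ∎

### A.2 Proof of Corollary 1

Theorems 1 and 2 give $M_q\asymp R_q$.

For (a), $H$ is nondecreasing, so $R_1=\varepsilon+H(2)\asymp\min\{1,u^\alpha\}$. Moreover, $u^\alpha=\varepsilon(C/\varepsilon)^{1/K}$.

For (b), we have $\omega=\eta\ell$ and $R_2^\infty=\varepsilon^2/\eta$. Direct substitution gives
$$\Upsilon:=\frac{\omega(u/\omega)^\alpha}{\varepsilon^2/\eta}=\Big(\frac{Q^2}{\ell^{K-3}}\Big)^{1/(K+1)}.$$
Under the first condition, $\Upsilon\le1$ and $\alpha\ge1$. Then $H(t)\le\omega(u/\omega)^\alpha$ for all $t\ge\omega$, so $R_2\le2\varepsilon^2/\eta$ and Theorem 1 applies with $\lambda=2c_1/\eta$.

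Under the second condition, $\Upsilon\ge\ell^{2/(2-\delta)-1}\ge\ell^{\delta/2}$. Since $\varepsilon\le\eta$, we have $R_2\ge H(\omega)\ge\min\{\ell,\Upsilon\}\,\varepsilon^2/\eta$. ∎

## B Proof of the Lower Bound

We prove Theorem 2 by treating the two terms of (3) separately. We use the elementary inequality
$$\eta\log\cosh(\sigma/\eta)\ge0.4\,\psi(\sigma)\qquad(\sigma\ge0).\tag{6}$$
It holds because $y^{-2}\log\cosh y$ decreases, $y^{-1}\log\cosh y$ increases, and $\log\cosh1>0.4$.

### B.1 The Term $R_q^\infty$

Take $d=1$, $\theta_c=0$, $V=1$ and $\theta^*=\pm1$. The law of the algorithm's input does not depend on the sign.

Consider a prompt with two responses, features $\pm\sigma$, and uniform $\pi_0$. The optimal value is $\eta\log\cosh(\sigma/\eta)$ for either sign. The values of any fixed policy under the two signs sum to at most zero. By (6), the gap on this prompt, averaged over the sign, is at least $0.4\psi(\sigma)$.

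For $q=2$, use this prompt alone with $\sigma=\varepsilon$. For $q=1$, use it with $\sigma=1$ and probability $\varepsilon$, and give a second prompt zero features. These instances lie in $\mathcal P_q$ and give the lower bound $0.4R_q^\infty$.

### B.2 The Term $H(t)$

**Reductions.** The function $H(t)=\min\{t,u^\alpha t^{1-\alpha}\}$ is a minimum of powers with exponents in $[-1,1]$. Moving $t\in[\omega,2]$ to the nearest point of $[40\omega,1/32]$ therefore changes $H$ by a factor of at most $64$. So fix $t\in[40\omega,1/32]$, and put
$$S=\big\lceil(10^6t/u)^\alpha\big\rceil,\qquad\tau=\tfrac\varepsilon3S^{1/q},\qquad N=\lfloor C\rfloor-1\ge C/3.$$
Then $t/S\asymp H(t)$, and it suffices to prove a lower bound of order $t/S$.

If $t<\varepsilon$, then $\varepsilon>\eta$ and $t/S\le\varepsilon=R_q^\infty$. If $\varepsilon\le t<\tau$, then $t/S\le t(\varepsilon/t)^q\le R_q^\infty$. Section B.1 covers both cases. We may therefore assume that $\varepsilon\le t$ and $\tau\le t$, which gives $S\le9(t/\varepsilon)^2$.

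Since $t/\eta\ge40$ and $Q\le e^{2\omega/\eta}\le e^{t/(20\eta)}$, we also have
$$C(t/\varepsilon)^2e^{-t/(2\eta)}=Q\,(t/\eta)^2e^{-t/(2\eta)}\le1600\,e^{-18}\le10^{-4}.\tag{7}$$

**Construction.** Let $d=1+D$ with $D=2K+1$. Set
$$\theta^*=(1,0),\qquad V=\mathrm{diag}(\varepsilon^2/9,\ I_D),\qquad\theta_c=(\mu,0),$$
where $\mu$ is any number with $|\mu-1|\le\varepsilon/3$. Up to rescaling the last $D$ coordinates, this $V$ is what offline comparisons along the first coordinate produce.

There are $S$ equally likely prompts, each with responses $0,1,\dots,N$, and $\pi_0$ is uniform. Response $0$ has feature $0$. Call the other $SN$ prompt-response pairs *candidates*, and choose one of them, $j$, uniformly at random. Draw the features independently of each other and of the ensemble:

- The *planted* candidate $j$ has feature $(r^\circ,v)$. Here $r^\circ$ is uniform on $[t,2t]$ and, independently, $v$ is uniform on the ball of radius $\tau$ in $\mathbb R^D$.
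- Every other candidate is a *decoy*, with feature $(-t,v)$ and $v$ uniform on the ball of radius $20t$.

**Every realization lies in $\mathcal P_q$.** We have $\|\phi\|\le21t\le1$ and $\pi^*/\pi_0\le N+1\le C$.

Let $\mathcal A_x^-$ be the set of the $N$ responses other than the best one at $x$. Each is worse than the best by at least $t$, so $\pi^*(\mathcal A_x^-|x)\le Ne^{-t/\eta}$. Since $\Gamma\le\varepsilon/3+\|v\|$, Minkowski's inequality and (7) give
$$(\mathbb E_{\pi^*}\Gamma^q)^{1/q}\le\frac\varepsilon3+\tau S^{-1/q}+20t\,(Ne^{-t/\eta})^{1/2}\le\frac\varepsilon3+\frac\varepsilon3+\frac\varepsilon5\le\varepsilon.$$

**A small gap identifies $j$.** Apply the Donsker–Varadhan inequality to the function $\frac t{2\eta}\mathbf 1_{\mathcal A_x^-}$. This gives
$$\eta D_{\rm KL}\big(\hat\pi(\cdot|x)\|\pi^*(\cdot|x)\big)\ge\frac t2\hat\pi(\mathcal A_x^-|x)-\eta Ne^{-t/(2\eta)}\ge\frac t2\hat\pi(\mathcal A_x^-|x)-\frac t{8S}.$$
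The last step uses $\eta\le t$, $S\le9(t/\varepsilon)^2$ and (7).

The sets $\mathcal A_x^-$ depend only on $j$. Let $\mathcal E_j$ be the event that $\sum_x\hat\pi(\mathcal A_x^-|x)<1/2$. Averaging the last display over $x$ and using (1), we get
$$\mathrm{Gap}(\hat\pi)\ge t/(8S)\quad\text{outside }\mathcal E_j.\tag{8}$$
On $\mathcal E_j$, the policy gives candidate $j$ conditional probability above $1/2$ and every other candidate less than $1/2$. The events $\mathcal E_j$ are therefore disjoint.

**A direction that imitates reward.** Write the matrix with rows $\theta_k^\top$ as $(y,G)$. Here $y\in\mathbb R^K$, and $G$ is an independent $K\times D$ standard Gaussian matrix. Let $v_0=G^\top(GG^\top)^{-1}y$, so that $Gv_0=y$.

By rotation invariance, $\chi^2:=\|y\|^2/\|v_0\|^2$ is distributed as the squared distance from one row of $G$ to the span of the others. It is thus chi-squared with $K+2$ degrees of freedom, so $\mathbb E\chi^{-2}=1/K$ and $\mathbb E\chi^2\le2K$.

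By Markov's inequality, with probability at least $1-\frac14-\frac16-\frac1{16}>\frac12$,
$$K/4\le\chi^2\le12K\qquad\text{and}\qquad\|y-\mu\mathbf 1\|\le\tfrac43\varepsilon\sqrt K.$$
Since $\varepsilon\le1/32$, on this event $\|y\|/\sqrt K\in[0.9,1.1]$, and hence $1/4\le\|v_0\|\le3$. We condition on such a pair $(y,G)$.

**The planted candidate resembles a decoy.** Let $P$ be the projection onto the row space of $G$. The score vector of a candidate is $-ty+Gz$, where
$$z=Pv\ \text{ for a decoy},\qquad z=Pv+(r^\circ+t)v_0\ \text{ for the planted candidate}.$$
If $v$ is uniform on a ball of radius $\rho$, then $Pv$ has density $c_K\rho^{-K}(1-\|z\|^2/\rho^2)_+^{(K+1)/2}$ on the row space, where $c_K$ depends only on $K$.

The planted $z$ has norm at most $10t$. On that ball, the decoy density is at least $c_K(20t)^{-K}(3/4)^K\ge c_K(27t)^{-K}$.

For fixed $z$, the values of $r^\circ$ with $\|z-(r^\circ+t)v_0\|\le\tau$ form an interval of length at most $8\tau$. So the planted density is at most $c_K\tau^{-K}\cdot8\tau/t$.

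The likelihood ratio of the planted law to the decoy law is therefore at most
$$L=8\cdot27^K(t/\tau)^m=216\,(81t/\varepsilon)^mS^{-m/q}.$$
Our choice of $S$ gives $S^{1+m/q}\ge(10^6t/\varepsilon)^m/C$. With $N\ge C/3$, this yields $L\le SN/2$.

**Conclusion.** Let $\mathbb P_j$ be the conditional law of the scores and the output when $j$ is planted. Let $\mathbb P_0$ be the law when all candidates are decoys. Given $(y,G)$, the candidates have independent scores, so $\mathbb P_j\le L\,\mathbb P_0$. By disjointness,
$$\frac1{SN}\sum_j\mathbb P_j(\mathcal E_j)\le\frac L{SN}\sum_j\mathbb P_0(\mathcal E_j)\le\frac12.$$
Combining this with (8) and removing the conditioning, the average expected gap is at least $t/(32S)$. Some fixed realization of the features attains at least this average. ∎

## C Proof of Theorem 3

By padding the features with zeros, we may assume $d=K+2$. Let $d_0$ be uniform on the unit sphere of $\mathbb R^d$. Let $\mathcal A=\{\pm1\}$ and $\phi(x,a)=ax$, and let $\pi_0$ be uniform.

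Draw $w$ uniformly from the sphere. For a large number $M$, set
$$\theta^*=Bw,\qquad V=\varepsilon^2ww^\top+M^2(I-ww^\top).$$
Let $U_0$ be uniform on the unit ball, and let $U_k=U_0+g_k$ with independent standard Gaussian vectors $g_1,\dots,g_K$. Put $\theta_k=\theta^*+V^{1/2}U_k$ for $0\le k\le K$, and $\theta_c=\theta_0$. Given $(w,U_0)$, this is a Gaussian linear instance.

**The optimal policy.** By symmetry, $\mathbb E_{\pi^*}\phi=\mathbb E_x[x\tanh(B\langle w,x\rangle/\eta)]$ is parallel to $w$. Its norm is at most one, so $\|\mathbb E_{\pi^*}\phi\|_V\le\varepsilon$.

We have $\mathbb E_x\langle w,x\rangle^2=1/d$ and $\mathbb E_x\langle w,x\rangle^4\le3/d^2$. By the Paley–Zygmund inequality, $|\langle w,x\rangle|\ge1/(2\sqrt d)$ with probability at least $3/16$. Using (6) and $\psi(t/2)\ge\psi(t)/4$, we obtain
$$J(\pi^*)=\eta\,\mathbb E_x\log\cosh\big(B\langle w,x\rangle/\eta\big)\ge\tfrac3{160}\,\psi(B/\sqrt d).$$

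**The learned policy.** Let $P$ be the projection onto the span of $\theta_0,\dots,\theta_K$. The determinant of $V$ does not depend on $w$, and
$$\|z\|_{V^{-1}}^2=M^{-2}\|z\|^2+(\varepsilon^{-2}-M^{-2})\langle z,w\rangle^2.$$
Hence the joint density of $\theta_0,\dots,\theta_K$ depends on $w$ only through the inner products $\langle\theta_k,w\rangle$.

The reflection $w\mapsto2Pw-w$ preserves these inner products and the uniform prior. The posterior mean of $w-Pw$ is therefore zero. Dropping the nonpositive KL term from $J$, we get
$$\mathbb E\,J(\hat\pi)\le B\,\mathbb E\langle w,\mathbb E_{\hat\pi}\phi\rangle=B\,\mathbb E\langle Pw,\mathbb E_{\hat\pi}\phi\rangle\le B\,\mathbb E\|Pw\|.$$

As $M\to\infty$, the vectors $\theta_k/M$ converge to $(I-ww^\top)U_k$. These $d-1$ limits are almost surely linearly independent and span $w^\perp$. Thus $Pw\to0$ almost surely, and $\mathbb E\|Pw\|\to0$ by dominated convergence.

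Since $3/160>1/60$, for large $M$ the average gap is at least $\psi(B/\sqrt d)/60$. Some fixed $(w,U_0)$ attains at least this average. ∎

## D Proof of Proposition 1

There is one prompt. Response $0$ has $\pi_0$-mass $1/2$, reward $0$ and $\Gamma=\sigma:=\varepsilon/2$. Each of $N$ further responses has mass $1/(2N)$, reward $-1$ and $\Gamma=1$. All the variables $Z_k(x,a)$ are independent standard Gaussians. Then $\pi^*\le2\pi_0$ and $\mathbb E_{\pi^*}\Gamma^2\le\varepsilon^2/4+e^{-1/\eta}\le\varepsilon^2$.

Let $Z\sim N(0,I_K)$, and let $\mu$ be a median of $f(\sigma Z)$. Since $\sigma\le1/2$, the density ratio of $N(-2,1)$ to $N(0,\sigma^2)$ satisfies
$$\sigma\exp\Big(\frac{z^2}{2\sigma^2}-\frac{(z+2)^2}2\Big)\ge\sigma e^{-4}\ge\frac\varepsilon{110}\qquad\text{for all }z.$$
By shift-equivariance,
$$\mathbb P\big(f(Z-\mathbf 1)\ge\mu+1\big)=\mathbb P\big(f(Z-2\cdot\mathbf 1)\ge\mu\big)\ge\tfrac12(\varepsilon/110)^K\ge2e^{-1/\eta}.$$

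Take $N$ large. With probability at least $0.9$, a fraction at least $e^{-1/\eta}$ of the $N$ bad responses then receive a score of at least $\mu+1$. Independently, response $0$ receives a score of at most $\mu$ with probability at least $1/2$.

When both events occur, the Gibbs policy puts at least half of its mass on bad responses, so its value is at most $-1/2$. The hypothesis gives $\eta<0.1$, so $J(\pi^*)\ge-\eta\log2\ge-0.1$. The expected gap is at least $0.45\cdot0.4>1/6$. ∎

## E Technical Lemma Proofs

**Proof of Lemma 1.** Let $\xi=\Delta-b$ and $h=\hat p\log(\hat p/p)-\hat p+p\ge0$. Optimality of $\hat\pi$ gives $\mathrm{Gap}(\hat\pi)\le\mathbb E_x\sum_a(\hat p-p)\xi$. Equation (1) gives $\mathrm{Gap}(\hat\pi)=\eta\,\mathbb E_x\sum_ah$. Subtracting the identity from twice the inequality proves the decomposition with
$$W=2(\hat p-p)\xi-\eta h.$$
Maximizing this expression over $\hat p\ge0$ shows that
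$$W\le\eta p\big(e^{2\xi/\eta}-1-2\xi/\eta\big).\tag{9}$$

Suppose $\xi\le0$. Then $W\le2p|\xi|$ directly, and $W\le2p\xi^2/\eta$ by (9). Since $\psi$ is nondecreasing and $2$-Lipschitz, $W\le2p\,\psi(|\xi|)\le2p\,(\psi(|\Delta|)+2b)$.

Suppose $\xi>0$. Then $\xi\le\Delta$, so $W\le2\hat p\Delta$ directly, and $W\le\eta pe^{2\Delta/\eta}$ by (9). If also $\Delta\le\eta$, then (9) gives $W\le(e^2-3)p\Delta^2/\eta\le5p\,\psi(\Delta)$, because $(e^y-1-y)/y^2$ is increasing. ∎

**Proof of Lemma 2.** The case $\Gamma=0$ is trivial, so let $\Gamma>0$. The density bound gives $\mathbb EZ_k^2\le8$. The moment bounds follow from
$$\Delta^2+s^2\le(\bar r-r^*)^2+s^2=\frac{\Gamma^2}K\sum_kZ_k^2.$$

Write $z\in\mathbb R^K$ as $\bar z\mathbf 1+z_\perp$ with $z_\perp\perp\mathbf 1$. Then $dz=\sqrt K\,d\bar z\,dz_\perp$ and $s=\Gamma\|z_\perp\|/\sqrt K$. The joint density of $(Z_1,\dots,Z_K)$ is at most $2^Ke^{-K|\bar z|}$. The error $\Delta$ is a function of $\bar z$, and $\Delta>0$ implies $\Delta\le\Gamma\bar z$.

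A ball of radius $\rho$ in $\mathbb R^m$ has volume at most $(2\pi e/m)^{m/2}\rho^m$. Since $K\le2m$, the set $\{z_\perp:s\le g(\Delta)\}$ has volume at most $(6g(\Delta)/\Gamma)^m$.

Let $A$ be the supremum in the statement. For $\Delta>0$ we have $f(\Delta)g(\Delta)^m\le A(\Gamma\bar z)^{m+j}$. The expectation is therefore at most
$$2^K6^mA\Gamma^j\sqrt K\int_0^\infty\bar z^{\,m+j}e^{-K\bar z}\,d\bar z=2^K6^mA\Gamma^j\,\frac{\sqrt K\,(m+j)!}{K^{m+j+1}}.$$
The last fraction is at most one for $j\in\{0,2\}$, because $m!\le K^m$ and $(K+1)!\le2K^K$. Finally, $2^K6^m\le24^m$. ∎
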